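\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\cf}{\mathit{cf}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\naive}{\mathit{naive}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\sem}{\mathit{sem}}
\newcommand{\stg}{\mathit{stg}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\wfp}{\mathit{wfp}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\red}[1]{\mathcal{R}_{#1}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\SigmaP}{\Sigma_2^{\mathsf{P}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\title{The Complexity of Claim Verification Under Preferences:\\ A Short Proof}
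\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernreiter, Dvo\v{r}\'ak, Rapberger, and Woltran determined the complexity of verifying a set of claims in a well-formed claim-augmented argumentation framework with preferences, for eight semantics and four preference reductions. We give a short, self-contained proof of their whole classification, including hardness for transitive preferences. Three small constructions replace their seven, and they also supply the lower bounds that were previously imported. The main tool is the observation that, if attacks on stronger arguments are deleted, a weak copy of an argument masks its claim. We also give short proofs of their I-maximality results and of their description of the frameworks obtainable with arbitrary asymmetric preferences.
\end{abstract}

\section{Introduction}\label{sec:intro}

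Different arguments can lead to the same conclusion. Claim-augmented argumentation frameworks (CAFs) \cite{DW20} record this by attaching a claim to every argument of an abstract argumentation framework (AF) \cite{Dung95}. Verifying that a set of claims is acceptable then involves a search for suitable arguments, which raises the problem by one level in the polynomial hierarchy. The search is unnecessary in \emph{well-formed} CAFs, where the claim of an argument determines what it attacks \cite{DW20,DGRW23}.

Preferences between arguments are usually resolved by a \emph{reduction}, which edits the attacks directed at stronger arguments \cite{AC98,AV14,KTV18}. This can destroy well-formedness. Bernreiter, Dvo\v{r}\'ak, Rapberger, and Woltran \cite{BDRW22} determined the effect of four such reductions on verification. We write $\Ver_{\sigma,i}$ for verification under semantics $\sigma$ after Reduction~$i$. Their Propositions~9--14, collected in their Table~4, say the following.

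\begin{theorem}\label{thm:main}
For well-formed CAFs with an asymmetric preference relation, $\Ver_{\sigma,i}$ has the complexity below. The same holds if preferences are also required to be transitive.
\begin{center}\upshape
\begin{tabular}{c|ccc}
$\sigma$ & $i=1$ & $i\in\{2,4\}$ & $i=3$\\ \hline
$\cf,\adm,\naive,\stb$ & $\NP$-complete & in $\Ptime$ & in $\Ptime$\\
$\com$ & $\NP$-complete & $\NP$-complete & in $\Ptime$\\
$\prf,\sem,\stg$ & $\SigmaP$-complete & $\coNP$-complete & $\coNP$-complete
\end{tabular}
\end{center}
\end{theorem}

The proof in \cite{BDRW22} uses seven hardness constructions: five for Reduction~1 and one each for Reductions~2 and~4. Four of them rely on a characterization of the CAFs that Reduction~1 produces from transitive preferences. The $\coNP$ lower bounds, and the treatment of conflict-free sets under Reductions~2--4, are imported from the well-formed case.\footnote{Numbering and comparisons refer to the arXiv version, which contains full proofs. The work later appeared at AAAI 2023 and in extended form as \cite{BDRW24}. We have not examined the proofs in those versions, and we know of no independent proof of the theorem.}

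Our starting point is the first example of that paper, read as an operation on frameworks.

\begin{example}\label{ex:mask}
Let $a$ and $b$ attack each other and have claims $\alpha$ and $\beta$. The stable claim-sets are $\{\alpha\}$ and $\{\beta\}$. Add a copy $a^*$ with claim $\alpha$. Well-formedness makes it attack $b$, but if we prefer $b$ to $a^*$, then Reduction~1 deletes this attack and leaves $a^*$ isolated. The stable claim-sets become $\{\alpha\}$ and $\{\alpha,\beta\}$. The choice between $a$ and $b$ is still made, but the claim $\alpha$ no longer reveals it.
\end{example}

We call this operation \emph{masking}. It lets us design a hard instance first and hide its truth assignment afterwards, with no further check of well-formedness or transitivity. Our contributions are as follows.
\begin{itemize}
\item One construction proves $\NP$-hardness under Reduction~1 for all eight semantics. A model of a formula gives a stable extension, and conflict-freeness alone suffices to recover a model.
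\item One AF serves preferred, semi-stable, and stage semantics. With masking it gives all $\SigmaP$ lower bounds, and a special case gives all $\coNP$ lower bounds.
\item One construction, made of four-cycles and clause arguments, handles complete semantics under both Reductions~2 and~4.
\item One short lemma yields both special properties of Reduction~3: tractability for complete semantics, and I-maximality for stable, preferred, and semi-stable semantics.
\end{itemize}
Isolated copies already occur in the $\SigmaP$-hardness proofs of \cite{BDRW22}, and our upper bounds use the candidate sets of that paper. We name the origin of the other components where they appear.

The proof of Theorem~\ref{thm:main} consists of Lemmas~\ref{lem:conflicts} and~\ref{lem:three} and Section~\ref{sec:complexity}. Beyond these it needs only the textbook facts in Section~\ref{sec:prelim}. Propositions~\ref{prop:classes} and~\ref{prop:imax} reprove two further results of \cite{BDRW22} and are not needed for it.

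\section{Preliminaries}\label{sec:prelim}

An AF is a finite directed graph $(A,R)$, whose vertices are \emph{arguments} and whose edges are \emph{attacks}. Arguments $a,b$, possibly equal, are \emph{in conflict} if $(a,b)\in R$ or $(b,a)\in R$. For $E\subseteq A$, let $E^+_R$ be the set of arguments attacked by a member of $E$, and let $E^\oplus=E\cup E^+_R$ be the \emph{range} of $E$. The set $E$ \emph{defends} $a$ if it attacks every attacker of $a$.

\begin{definition}
A set $E\subseteq A$ is \emph{conflict-free} ($\cf$) if $E\cap E^+_R=\emptyset$. A conflict-free set is
\begin{itemize}
\item \emph{admissible} ($\adm$) if it defends its members, and \emph{complete} ($\com$) if it defends its members and nothing else;
\item \emph{stable} ($\stb$) if its range is $A$;
\item \emph{naive} if it is maximal among conflict-free sets, and \emph{preferred} ($\prf$) if it is a maximal admissible set;
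\item \emph{stage} ($\stg$) if its range is maximal among ranges of conflict-free sets, and \emph{semi-stable} ($\sem$) if it is admissible and its range is maximal among ranges of admissible sets.
\end{itemize}
Maximality refers to inclusion. A set of type $\sigma$ is a \emph{$\sigma$-extension}.
\end{definition}

In every AF we have the standard inclusions \cite{BCG18}
\begin{equation}\label{eq:incl}
\stb\subseteq\sem\subseteq\prf\subseteq\com\subseteq\adm\subseteq\cf,
\qquad
\stb\subseteq\stg\subseteq\naive\subseteq\cf.
\end{equation}
Testing whether a given set of \emph{arguments} is a $\sigma$-extension is in $\Ptime$ for $\cf$, $\adm$, $\com$, $\stb$, and $\naive$ (for the last, try adding each single argument). It is in $\coNP$ for $\prf$, $\sem$, and $\stg$, since a better set refutes maximality.

\begin{definition}
A \emph{CAF} $(A,R,\cl)$ is an AF with a map $\cl$ that gives each argument a claim. It is \emph{well-formed} if arguments with equal claims have equal sets of targets. A set $E\subseteq A$ \emph{realizes} the claim-set $\cl(E)=\{\cl(a)\mid a\in E\}$.
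\end{definition}

Throughout, $\varphi$ is a set of clauses over variables $X$, and $L$ is the set of literals over $X$. Clauses are subsets of $L$, and $\bar\ell$ is the complement of $\ell$. For $Y\subseteq X$, let $L_Y$ be the set of literals over $Y$. A set of literals is \emph{consistent} if it has no complementary pair. An \emph{assignment} of $Y$ is a maximal consistent subset of $L_Y$, and a \emph{model} is an assignment of $X$ that meets every clause.

Deciding whether $\varphi$ has a model is $\NP$-complete \cite{Cook71}. Given also a partition of $X$ into $Y$ and $Z\neq\emptyset$, it is $\SigmaP$-complete \cite{Sto76,Wra76} to decide whether
\begin{equation}\label{eq:qbf}
\text{some assignment of $Y$ is contained in no model of $\varphi$.}
\end{equation}
For $Y=\emptyset$ this is unsatisfiability, which is $\coNP$-complete.

\section{Preference-based CAFs}\label{sec:pcaf}

We restate the setting of \cite{BDRW22}.

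\begin{definition}
A \emph{PCAF} $F=(A,R,\cl,\succ)$ is a well-formed CAF together with an asymmetric relation $\succ$ on $A$. It is \emph{transitive} if $\succ$ is. An attack $(a,b)\in R$ is \emph{critical} if $b\succ a$, and \emph{one-way} if $(b,a)\notin R$.
\end{definition}

\begin{definition}
Reduction~$i$ turns $F$ into a CAF $\red{i}(F)=(A,R_i,\cl)$. All four reductions keep the non-critical attacks and delete the critical attacks that are not one-way. A one-way critical attack $(a,b)$ is
\begin{itemize}
\item deleted if $i=1$;
\item replaced by $(b,a)$ if $i=2$;
\item kept if $i=3$;
\item kept, with $(b,a)$ added, if $i=4$.
\end{itemize}
Let $\sigma^i(F)$ be the family of claim-sets realized by $\sigma$-extensions of $(A,R_i)$. The problem $\Ver_{\sigma,i}$ asks, given a PCAF $F$ and a claim-set $C$, whether $C\in\sigma^i(F)$.
\end{definition}

\begin{lemma}\label{lem:conflicts}
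For $i\in\{2,3,4\}$, the relations $R$ and $R_i$ have the same conflicts, and hence the same conflict-free sets.
\end{lemma}
\begin{proof}
Every new attack is the reverse of an old one. If $(a,b)\in R$ disappears, then $b\succ a$. Either $(a,b)$ is replaced by $(b,a)$, or $(b,a)$ is already in $R$. In the latter case $(b,a)$ is non-critical by asymmetry, so it is kept.
\end{proof}

\section{Resulting CAF Classes}\label{sec:classes}

Which CAFs $G=(A,D,\cl)$ arise from a given reduction? It is enough to try one attack relation as a preimage. Following \cite{BDRW22}, let $\wfp$ be the set of pairs $(a,b)\notin D$ such that some argument with claim $\cl(a)$ attacks $b$. Then $D\cup\wfp$ is the least well-formed relation containing $D$. Dually,
\[
N=\{(a,b)\mid \text{every argument with claim $\cl(a)$ is in conflict with $b$ in $G$}\}
\]
is the greatest well-formed relation all of whose pairs are conflicts of $G$.

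\begin{proposition}\label{prop:classes}
There is a PCAF $F$, not necessarily transitive, with $\red{i}(F)=G$ if and only if
\begin{itemize}
\item for $i=1$: $(a,b)\in\wfp$ implies $(b,a)\notin\wfp$;
\item for $i=2$: $(a,b)\in D\setminus N$ implies $(b,a)\in N\setminus D$;
\item for $i=3$: $(a,b)\in\wfp$ implies $(b,a)\in D$;
\item for $i=4$: $(a,b)\in D\setminus N$ implies $(b,a)\in N\cap D$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $i\in\{1,3\}$. If $\red{i}(F)=G$, then $D\subseteq R$, so every pair in $\wfp$ is a deleted attack. The condition follows from asymmetry for $i=1$, and from Lemma~\ref{lem:conflicts} for $i=3$. Conversely, take $R=D\cup\wfp$ and let $b\succ a$ iff $(a,b)\in\wfp$. The condition makes $\succ$ asymmetric and ensures that exactly $\wfp$ is deleted.

Let $i\in\{2,4\}$. If $\red{i}(F)=G$, then $R\subseteq N$ by Lemma~\ref{lem:conflicts}. So any $(a,b)\in D\setminus N$ is new. It comes from a one-way critical attack $(b,a)\in R\subseteq N$, which Reduction~2 drops and Reduction~4 keeps.

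Conversely, take $R=N$ and let $a\succ b$ iff $(a,b)\in D\setminus N$ or $(b,a)\in N\setminus D$. Both cases give $(a,b)\in D$ and $(b,a)\in N$, which rules out $b\succ a$. Between arguments unrelated by $\succ$, the relations $D$ and $N$ agree and nothing changes. Now let $a\succ b$, so that $(b,a)$ is critical. If $(a,b)\in N$, then $(b,a)\notin D$, and the reduction leaves just $(a,b)$. If $(a,b)\notin N$, the reduction creates $(a,b)$ and keeps $(b,a)$ exactly when $i=4$. Both outcomes agree with $D$.
\end{proof}

This is Proposition~3 of \cite{BDRW22}. Expanding the definition of $N$ gives the forbidden configurations listed there for $i=2$ and $i=4$.

\section{I-Maximality}\label{sec:imax}

Reduction~3 preserves conflicts without creating attacks. Because of this, an inclusion between claim-sets can be lifted to the arguments.

\begin{lemma}\label{lem:three}
Let $F$ be a PCAF. If $S$ is admissible and $T$ is complete in $\red{3}(F)$, and $\cl(S)\subseteq\cl(T)$, then $S\subseteq T$.
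\end{lemma}
\begin{proof}
Let $a\in S$ and $(b,a)\in R_3$. Then $S$ attacks $b$ in $R_3\subseteq R$, so well-formedness gives $t\in T$ with $(t,b)\in R$. By Lemma~\ref{lem:conflicts}, $(t,b)\in R_3$ or $(b,t)\in R_3$. As $T$ is admissible, it attacks $b$ in $R_3$ in both cases. Thus $T$ defends $a$, and $a\in T$.
\end{proof}

We call $\sigma^i$ \emph{I-maximal} if $\sigma^i(F)$ is an antichain for every PCAF $F$.

\begin{proposition}\label{prop:imax}
For $\sigma\in\{\naive,\stb,\prf,\sem,\stg\}$, the semantics $\sigma^i$ is I-maximal exactly when $i=3$ and $\sigma\in\{\stb,\prf,\sem\}$. All failures occur on transitive PCAFs.
\end{proposition}
\begin{proof}
Preferred extensions of $\red{3}(F)$ with nested claim-sets are nested by Lemma~\ref{lem:three}, and hence equal. By \eqref{eq:incl}, this proves the positive part, and it remains to refute I-maximality of $\stb^1$, $\stb^2$, $\stb^4$, and $\stg^3$. The examples are those of \cite{BDRW22}. Arguments named $a$, $b$, $c$, with or without primes, have claims $\alpha$, $\beta$, $\gamma$.

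For $\stb^1$, see Example~\ref{ex:mask}. For $\stb^2$ and $\stb^4$, let $b,b'$ each attack $a,a'$, let $a''$ be isolated, and put $a\succ b$ and $a'\succ b'$. Both $\{a,a',a''\}$ and $\{b,b',a''\}$ are stable after either reduction. For $\stg^3$, take the cycle $a\to b\to c\to a$ and mutual attacks between $a'$ and $b$, with $b\succ a'$. After the reduction, the naive sets $\{a,a'\}$, $\{c,a'\}$, $\{b\}$ have ranges omitting just $c$, $b$, $a$, respectively. So all three are stage, and the first two realize $\{\alpha\}$ and $\{\alpha,\gamma\}$.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

We can always solve $\Ver_{\sigma,i}$ by guessing a set that realizes $C$ and testing it in $\red{i}(F)$. So the problem is in $\SigmaP$ for $\prf$, $\sem$, and $\stg$, and in $\NP$ for the other five semantics. We turn to lower bounds, beginning with Reduction~1. All constructions below take polynomial time.

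\begin{definition}
Let $F=(A,R,\cl,\succ)$ be a transitive PCAF and $M\subseteq\cl(A)$. To \emph{mask} $M$, add a copy $a^*$ of every $a\in A$ with $\cl(a)\in M$. The copy has the claim and the targets of $a$, it has no attackers, and $b\succ a^*$ for all $b\in A$. The result is denoted $F^M$.
\end{definition}

\begin{lemma}\label{lem:mask}
$F^M$ is a transitive PCAF. For each of the eight semantics $\sigma$ and each $C\supseteq M$, we have $C\in\sigma^1(F^M)$ iff $\red{1}(F)$ has a $\sigma$-extension $E$ with $\cl(E)\cup M=C$.
\end{lemma}
\begin{proof}
Copying targets preserves well-formedness. Placing the copies below all old arguments preserves asymmetry and transitivity. Every attack by a copy is critical, so $\red{1}(F^M)$ is $\red{1}(F)$ together with isolated arguments whose claim-set is $M$. Its $\sigma$-extensions are those of $\red{1}(F)$, enlarged by any set of copies (for $\cf$ and $\adm$) or by all copies (otherwise). Since $M\subseteq C$, we may always take all copies.
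\end{proof}

The first construction takes the instance used in \cite{BDRW22} for $\cf$ and $\naive$ and adds a masked pair of literals for each variable. With this addition it works for every semantics.

\begin{proposition}\label{prop:np}
$\Ver_{\sigma,1}$ is $\NP$-hard on transitive PCAFs for all eight semantics.
\end{proposition}
\begin{proof}
Given $\varphi$, define $F$ as follows.
\begin{itemize}
\item For each $\ell\in L$ there are arguments $\ell$ and $\ell'$, and an argument $\ell_c$ for each clause $c$ containing $\ell$.
\item The claims are $\cl(\ell)=\ell$, $\cl(\ell_c)=c$, and $\cl(x')=\cl(\bar x')=x'$ for $x\in X$.
\item $\ell$ attacks $\bar\ell$ and $\bar\ell'$, while $\ell'$ attacks all arguments $\ell_c$ and $\bar\ell_c$.
\item The preferences are $\ell_c\succ\ell'$.
\end{itemize}
This is well-formed, since $x'$ and $\bar x'$ have the same targets and the $\ell_c$ have none. It is transitive, since there is no chain $u\succ v\succ w$. In $\red{1}(F)$, every argument has exactly one attacker:
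\[
x_c\longleftarrow\bar x'\longleftarrow x\rightleftarrows\bar x\longrightarrow x'\longrightarrow\bar x_d
\qquad(x\in c,\ \bar x\in d).
\]
Let $C$ be the set of all claims. Using Lemma~\ref{lem:mask}, we show that $C\in\sigma^1(F^L)$ iff $\varphi$ has a model.

If $I$ is a model, let $E$ consist of all $\ell$, $\ell'$, and $\ell_c$ with $\ell\in I$. An argument is in $E$ iff its attacker is not. So $E$ is stable, and hence a $\sigma$-extension by \eqref{eq:incl}. It has every claim $x'$ and every claim $c$, so $\cl(E)\cup L=C$.

Conversely, let $E$ be conflict-free with $\cl(E)\cup L=C$. As $E$ has every claim $x'$, there is an assignment $I$ of $X$ with $\ell'\in E$ for all $\ell\in I$. For each clause $c$, some $\ell_c$ is in $E$. Then $\bar\ell'\notin E$, so $\ell\in I$. Thus $I$ is a model.
\end{proof}

For the second level, masking allows us to work with an ordinary AF. We build on the usual encoding by literal and clause arguments \cite{DT96,DB02}. The self-attacking markers $d_\ell$ go back to \cite{DW10}, and the argument $s$ is taken from the stage construction of \cite{BDRW22}. Letting the clauses attack the literals over $Z$ makes a single AF sufficient for all three semantics.

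Given $\varphi$, $Y$, and $Z\neq\emptyset$, let $G$ have the arguments $L\cup\varphi\cup\{d_\ell\mid\ell\in L_Y\}\cup\{s\}$ and the following attacks.
\begin{center}
\begin{tabular}{c|l}
argument & targets\\ \hline
$\ell\in L_Y$ & $\bar\ell$, the clauses containing $\ell$, and $d_\ell$\\
$\ell\in L_Z$ & $\bar\ell$, the clauses containing $\ell$, and $s$\\
$s$ & all clauses\\
$c\in\varphi$ & itself and all of $L_Z$\\
$d_\ell$ & itself
\end{tabular}
\end{center}

\begin{lemma}\label{lem:qbf}
Each of the following is equivalent to \eqref{eq:qbf}:
\begin{enumerate}
\item[(a)] $G$ has a preferred extension $E\subseteq L_Y$;
\item[(b)] $G$ has a semi-stable extension $E\subseteq L_Y$;
\item[(c)] $G$ has a stage extension $E$ with $E\setminus L_Y=\{s\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conflict-free sets of $G$ are the consistent sets of literals and the sets $J\cup\{s\}$ with $J\subseteq L_Y$ consistent.

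Suppose \eqref{eq:qbf} fails. Then every consistent $J\subseteq L_Y$ lies in a model $H$, and $J\neq H$ because $Z\neq\emptyset$. The set $H$ attacks all clauses and all literals outside $H$, so it is admissible. Hence $J$ is neither preferred nor semi-stable. Moreover, $H^\oplus$ contains $(J\cup\{s\})^\oplus=J^\oplus\cup\{s\}\cup\varphi$. The inclusion is proper, since only $H^\oplus$ meets $L_Z$. Hence $J\cup\{s\}$ is not stage.

Now let $I$ be an assignment of $Y$ that lies in no model. It is admissible, since each of its literals is attacked only by its complement. Consider any conflict-free $E$ with $E^\oplus\supseteq I^\oplus$. For $\ell\in I$ we have $d_\ell\in E^\oplus$, which forces $\ell\in E$. So $E$ is one of
\[
I,\qquad I\cup\{s\},\qquad I\cup J\ \text{ with $\emptyset\neq J\subseteq L_Z$ consistent}.
\]
A set of the third kind misses some clause $c$, as it would otherwise extend to a model. This $c$ lies outside its range and attacks $J$.

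Thus no set of the third kind is admissible. Neither is $I\cup\{s\}$, which does not attack $L_Z$. So $I$ is semi-stable, and hence preferred. Finally, among the listed sets only $I\cup\{s\}$ has both $s$ and all clauses in its range. So $I\cup\{s\}$ is stage.
\end{proof}

\begin{proposition}\label{prop:second}
Let $\sigma\in\{\prf,\sem,\stg\}$. On transitive PCAFs, $\Ver_{\sigma,1}$ is $\SigmaP$-hard, and $\Ver_{\sigma,i}$ is $\coNP$-hard for every $i$.
\end{proposition}
\begin{proof}
View $G$ as a PCAF with no preferences, in which each argument is its own claim. Put $C=L_Y$ for $\prf$ and $\sem$, and $C=L_Y\cup\{s\}$ for $\stg$. By Lemmas~\ref{lem:mask} and~\ref{lem:qbf}, $C\in\sigma^1(G^{L_Y})$ iff \eqref{eq:qbf} holds. If $Y=\emptyset$, nothing is masked, so there are no preferences and all four reductions coincide. In this case \eqref{eq:qbf} is unsatisfiability.
\end{proof}

\begin{remark}
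Masking also explains why Reduction~1 is hard. View any AF $(A,R)$ as a PCAF in the same way, and mask all claims except one, $t$. By Lemma~\ref{lem:mask}, the claim-set $A$ is accepted iff some $\sigma$-extension contains $t$, and $A\setminus\{t\}$ is accepted iff some $\sigma$-extension omits $t$. So credulous acceptance in AFs and the complement of skeptical acceptance both reduce to $\Ver_{\sigma,1}$.
\end{remark}

Under Reductions~2--4, the guess can usually be replaced by a single candidate. The candidates are those of \cite{BDRW22}, which adapt \cite{DW20}.

\begin{proposition}\label{prop:upper}
Let $i\in\{2,3,4\}$. Then $\Ver_{\sigma,i}$ is in $\Ptime$ for $\sigma\in\{\cf,\adm,\naive,\stb\}$ and in $\coNP$ for $\sigma\in\{\prf,\sem,\stg\}$. Moreover, $\Ver_{\com,3}$ is in $\Ptime$.
\end{proposition}
\begin{proof}
Given $F$ and $C$, put $B=\{a\in A\mid\cl(a)\in C\}$ and $K=B\setminus B^+_R$. The set $K$ is conflict-free in $R$, and so in $R_i$ by Lemma~\ref{lem:conflicts}. For $\sigma\in\{\cf,\naive,\stg\}$ let $K_\sigma=K$. For the other semantics, obtain $K_\sigma$ from $K$ by repeatedly deleting an argument that the current set does not defend in $R_i$. The result is admissible, and no member of an admissible subset of $K$ is ever deleted.

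We show that $C\in\sigma^i(F)$ iff $K_\sigma$ is a $\sigma$-extension of $\red{i}(F)$ realizing $C$. This gives the bounds, since $K_\sigma$ is computable in polynomial time.

One direction is trivial. For the other, let $E$ be a $\sigma$-extension realizing $C$. Then $E\subseteq B$, and $B^+_R=E^+_R$ by well-formedness. By Lemma~\ref{lem:conflicts}, $E$ is disjoint from $E^+_R$, so $E\subseteq K$. Hence $E\subseteq K_\sigma\subseteq B$, and $K_\sigma$ realizes $C$. This settles $\cf$ and $\adm$. In all other cases $K_\sigma=E$. Indeed, by \eqref{eq:incl}, $E$ is a maximal conflict-free set for $\naive$ and $\stg$, and a maximal admissible set for $\stb$, $\sem$, and $\prf$. For $\com$ and $i=3$, Lemma~\ref{lem:three} gives $K_\sigma\subseteq E$.
\end{proof}

It remains to treat complete semantics under Reductions~2 and~4. As in \cite{BDRW22}, we create four-cycles by preferences and use the fact that a complete set must not defend an argument with an unwanted claim. Here the unwanted arguments are the clauses themselves, and an extension selects the \emph{false} literals. This removes the need for a formula argument and for gadgets that keep complementary literals apart.

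\begin{proposition}\label{prop:com}
$\Ver_{\com,2}$ and $\Ver_{\com,4}$ are $\NP$-hard on transitive PCAFs.
\end{proposition}
\begin{proof}
Given $\varphi$, define $F$ as follows.
\begin{itemize}
\item The arguments are the clauses, and $a^j_\ell$ and $g^j_\ell$ for $\ell\in L$ and $j\in\{0,1\}$.
\item The claim of $a^j_\ell$ is the variable of $\ell$. Every other argument is its own claim.
\item $g^j_\ell$ attacks $a^0_\ell$, $a^1_\ell$, and the clauses containing $\ell$.
\item The preferences are $a^j_\ell\succ g^j_\ell$.
\end{itemize}
Arguments that share a claim attack nothing, and there is no chain $u\succ v\succ w$. So $F$ is a transitive PCAF. Both reductions keep the attacks on clauses and produce the cycles
\[
a^0_\ell\longrightarrow g^0_\ell\longrightarrow a^1_\ell\longrightarrow g^1_\ell\longrightarrow a^0_\ell .
\]
The only other attacks are the $(g^j_\ell,a^j_\ell)$, which Reduction~4 keeps. We show for $i\in\{2,4\}$ that $X\in\com^i(F)$ iff $\varphi$ has a model.

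Only sets of $a$-arguments can realize $X$. Any set $E$ of $a$-arguments is conflict-free and attacks exactly those $g^j_\ell$ with $a^j_\ell\in E$. So it defends no $g$-argument. It defends $a^j_\ell$ only if it contains $a^{1-j}_\ell$, and it does defend $a^j_\ell$ if it contains both $a^0_\ell$ and $a^1_\ell$. The admissible sets of $a$-arguments are therefore
\[
E_J=\{a^0_\ell,a^1_\ell\mid\ell\in J\},\qquad J\subseteq L,
\]
and the arguments outside $E_J$ that it defends are exactly the clauses $c\subseteq J$. Thus $E_J$ is complete iff $L\setminus J$ meets every clause. It realizes $X$ iff $L\setminus J$ is consistent. Some $J$ has both properties iff $\varphi$ has a model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are given by the first paragraph of this section and Proposition~\ref{prop:upper}, and they hold for all PCAFs. The lower bounds are Propositions~\ref{prop:np}, \ref{prop:second}, and~\ref{prop:com}, and they hold already for transitive PCAFs.
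\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the verification classification of \cite{BDRW22} directly from propositional and quantified satisfiability. The proof gives a reason for each column of the table. Reduction~1 can isolate weak copies and so hide any chosen part of an extension. Reductions~2--4 preserve conflicts, so a claim-set with a conflict-free or admissible realization has a greatest one. Testing that realization suffices for every semantics considered except the complete one. Under Reduction~3 it suffices there too, by Lemma~\ref{lem:three}, whereas the new attacks of Reductions~2 and~4 allow smaller complete realizations to encode truth assignments.

All our statements concern semantics that are evaluated on arguments before claims are read off. A natural next question is whether masking also shortens hardness proofs for the semantics that maximize on the level of claims \cite{DGRW23}.

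\end{document}
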